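# When Does the Transform Matter? Rigidity of t-Product Models for Multi-Output Regression under Combinatorial Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Models built on the t-product can predict several outputs at feature combinations that never occur in training. Their guarantees assume that the transform defining the t-product is correct. We ask whether the training distribution can certify a prediction without this assumption. Real orthogonal transforms cannot do so: all of them may fit perfectly while two give opposite predictions. Complex unitary transforms can: if all of them fit, then all of them extrapolate correctly. We determine the stability of this phenomenon. If every unitary transform fits to squared error $\tau$, the test risk of any model is at most a constant times its training risk plus $O(\tau^{(2+2\gamma)/(3+2\gamma)})$, where $1+\gamma$ is the spectral decay exponent of the ground truth. If the fit holds on average over Haar-random transforms, the exponent becomes $1/K$ for $K$ outputs. Both exponents are optimal. Refitting with $N$ random transforms leaves an undetected risk of order $N^{-1/(K-1)}$, which is also optimal.

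## 1 Introduction

Suppose that several responses are recorded for established drugs on new cell lines, for new drugs on established cell lines, and for established drugs on established cell lines. Predicting the responses of new drugs on new cell lines is multi-output regression under *combinatorial distribution shift* (CDS).

Wang et al. [1] approach this task through the functional t-SVD. A matrix $M$ turns the $K$ outputs into $K$ frequency components, and each component is extrapolated with a bilinear model. Their covariance and spectral assumptions are imposed on these components, so they depend on $M$.

In practice $M$ is a modelling choice, often the cosine or Fourier transform. Extrapolation is nonlinear and does not commute with a change of $M$. A wrong choice may therefore fit the training distribution and still predict badly, and no labels from the unseen combinations are available to reveal it. This raises the question: *can the training distribution show that the choice of transform is harmless?*

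**Our contributions.** We study the natural check of refitting under other transforms.

- We show that the check can fail even when it uses every real orthogonal transform (Proposition 1).
- We prove that a family of transforms gives a valid check exactly when its rows are dense in complex projective space (Theorem 1).
- We bound the test risk under an arbitrary, possibly wrong, transform using only errors on the observed blocks, with optimal exponents (Theorems 2 and 3).
- We show that Haar-random transforms give a finite check with the optimal rate (Theorem 4).

**Brief related work.** Simchowitz et al. [2] developed bilinear extrapolation under CDS for one output, and [1] extended it to several outputs with a known transform. Recent work applies bilinear extrapolation to imitation learning [3] and studies interactions under axis-aligned designs [4]. For transform-based t-products [5], the transform has been chosen from data [6], optimized [7], and classified by its Eckart–Young property [8]. We know of no earlier guarantee under CDS for a misspecified transform.

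The closest mathematical result is due to Johnson and Williams [9]; see also [10, Section 3]. It implies that a continuous function on $\mathbb C$ whose divided difference is a Schur multiplier must be affine. Together with identity (5) below, this would give the sufficiency half of Theorem 1. It does not cover inexact fits, for which we prove a sharp operator-valued stability theorem. We borrow the doubly robust formula (4) from synthetic difference-in-differences [11], and a Fourier representation of $1/z$ from Bhatia, Davis and McIntosh [12].

**Notations.** Throughout, $K\ge2$, outputs may be complex, and $m_1,\dots,m_K$ are the rows of a unitary matrix $M$. We write $w\cdot h=\sum_kw_kh_k$, and $\mathbf e_k$ for the coordinate vectors. For operators, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ are the Hilbert–Schmidt, operator and trace norms, and $\sigma_j$ is the $j$-th singular value. The symbol $\lesssim$ hides factors depending only on $K$ and the constants in Section 2.1.

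## 2 Extrapolation under an Unknown Transform

### 2.1 A Block Operator Perspective of t-Product Models

Let $\mathcal D_{\mathcal X,1},\mathcal D_{\mathcal X,2}$ and $\mathcal D_{\mathcal Y,1},\mathcal D_{\mathcal Y,2}$ be distributions of the two features, with products $\mathcal D_{a\otimes b}$. The ground truth is $h^\star:\mathcal X\times\mathcal Y\to\mathbb C^K$. The excess risks $\mathcal R_{\rm train}(h)$ and $\mathcal R_{\rm test}(h)$ are the expectations of $|h-h^\star|^2$ under $\mathcal D_{\rm train}$ and $\mathcal D_{\rm test}$.

**Assumption 1 (Coverage [1, 2]).** As measures, $\mathcal D_{a\otimes b}\le\kappa_{\rm trn}\mathcal D_{\rm train}$ for $(a,b)\ne(2,2)$, and $\mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_{a,b}\mathcal D_{a\otimes b}$.

For a scalar function $F$, let $F_{ab}:L^2(\mathcal D_{\mathcal Y,b})\to L^2(\mathcal D_{\mathcal X,a})$ be the integral operator with kernel $F$. Put $\|F\|_{\rm obs}^2=\|F_{11}\|^2+\|F_{12}\|^2+\|F_{21}\|^2$. For vector-valued functions, squared norms are summed over the outputs. Assumption 1 gives

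$$\|h-h^\star\|_{\rm obs}^2\lesssim\mathcal R_{\rm train}(h),\qquad \mathcal R_{\rm test}(h)\lesssim\mathcal R_{\rm train}(h)+\|(h-h^\star)_{22}\|^2.\tag{1}$$

**Definition 1 (Models for a transform).** Fix $\kappa_{\rm cov}\ge1$. A scalar function is *admissible* if it has the form $F(x,y)=f(x)^\top g(y)$, with square-integrable $\ell^2$-valued embeddings satisfying

$$\mathbb E_{\mathcal D_{\mathcal X,2}}[ff^*]\preceq\kappa_{\rm cov}\mathbb E_{\mathcal D_{\mathcal X,1}}[ff^*],\qquad \mathbb E_{\mathcal D_{\mathcal Y,2}}[gg^*]\preceq\kappa_{\rm cov}\mathbb E_{\mathcal D_{\mathcal Y,1}}[gg^*].$$

The class $\mathcal H(M)$ consists of all $h$ for which every frequency component $m_i\cdot h$ is admissible.

This is the t-bilinear representation and covariance condition of [1], written one frequency at a time.

**Assumption 2 (Unknown true transform).** For some unitary $M^\star$ and some $C_0,\gamma>0$, we have $h^\star\in\mathcal H(M^\star)$ and $\sigma_j((m_i^\star\cdot h^\star)_{11})\le C_0j^{-(1+\gamma)}$ for all $i,j$.

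Assumptions 1, 3 and 4 of [1] imply this with $\gamma=\min_i\gamma_i$. An *instance* is a choice of distributions and ground truth satisfying our two assumptions.

**Definition 2 (Misfit).** The misfit of a transform is

$$\Delta(M)=\inf_{h\in\mathcal H(M)}\|h-h^\star\|^2_{\rm obs}.$$

Its supremum over $U(K)$ is $\Delta_{\max}$, and its Haar average is $\Delta_{\rm avg}$.

The misfit involves only the three observed blocks. By (1), every model $h\in\mathcal H(M)$ gives the bound $\Delta(M)\lesssim\mathcal R_{\rm train}(h)$.

### 2.2 Real Transforms Can Fail Silently

Let $M_{\rm c}$ apply the two-point cosine transform, with rows $(1,\pm1)/\sqrt2$, to the first two outputs and leave the others unchanged.

**Proposition 1 (Opposite predictions from perfect fits).** *There is a real instance with $M^\star=I$ in which $\Delta(M)=0$ for every real orthogonal $M$, and some $h\in\mathcal H(M_{\rm c})$ has zero training risk but $h_{22}=-h^\star_{22}\ne0$.*

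The proof is in Appendix C.1. To see the mechanism, write $A(w),B(w),C(w),D^\star(w)$ for the blocks $11,12,21,22$ of $w\cdot h^\star$. When $A(w)$ is an invertible matrix, a perfect fit at frequency $w$ predicts

$$C(w)A(w)^{-1}B(w).\tag{2}$$

A transform evaluates (2) at its rows and interpolates linearly, so transforms disagree when (2) is nonlinear.

Admissibility bounds (2) by a multiple of $|w|$. A nonlinear rational function can obey such a bound for all real $w$. By Liouville's theorem, it cannot do so for all complex $w$. This suggests trying complex transforms even when the data are real.

## 3 Certifying Extrapolation with Unitary Transforms

### 3.1 Rigidity and Its Stability

The first result turns this observation into a characterization, with no assumption on rank or invertibility.

**Theorem 1 (Rigidity).** *For a nonempty family $\mathfrak M\subset U(K)$, the following are equivalent.*

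1. *In every instance with $\Delta=0$ on $\mathfrak M$, each model in $\bigcup_{M\in\mathfrak M}\mathcal H(M)$ with zero training risk has zero test risk.*
2. *The rows of the matrices in $\mathfrak M$ are dense in $\mathbb{CP}^{K-1}$.*

The proof is in Appendix C.4. Thus, when the observed blocks rule out no unitary transform, they determine the unseen block. No finite list of transforms has the corresponding property.

Fitted models are never exact, so the next question is: *how much can go wrong when all transforms fit approximately?*

**Theorem 2 (Excess risk bound under an arbitrary transform).** *Let $\theta=(2+2\gamma)/(3+2\gamma)$. In every instance, for every unitary $M$ and every $h\in\mathcal H(M)$,*

$$\mathcal R_{\rm test}(h)\lesssim\mathcal R_{\rm train}(h)+\min\left\{\Delta_{\max}^{\theta},\ \Delta_{\rm avg}^{1/K}\right\}.$$

The proof is in Appendices A and B. The bound applies to any training procedure that returns a member of $\mathcal H(M)$. The fitted model needs no rank bound, spectral gap or spectral decay.

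The main step is a packing argument. Along a complex line of frequencies, each small disc on which the prediction is far from holomorphic accounts for a singular value of one fixed operator. Spectral decay limits the number of such discs at every scale.

**Theorem 3 (Optimality of both exponents).** *Fix $K\ge2$ and $\gamma>0$. For every sufficiently small $\tau>0$ there are two real instances, with constants independent of $\tau$, such that:*

1. *in the first, $\Delta_{\max}\lesssim\tau$, and a model with zero training risk has test risk $\gtrsim\tau^\theta$;*
2. *in the second, $\Delta_{\rm avg}\lesssim\tau$, and a model with zero training risk has test risk $\gtrsim\tau^{1/K}$.*

*In each case the model itself satisfies Assumption 2.*

The proof is in Appendices C.2 and C.3. The offending model could equally well be the ground truth, with the same training distribution. Hence no estimator can improve either exponent, even with unlimited data.

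### 3.2 A Finite Check by Random Refitting

Theorem 2 leads to a procedure for assessing a given model $h$.

1. **Sampling.** Draw $M_1,\dots,M_N$ independently from Haar measure on $U(K)$.
2. **Refitting.** Fit any $h_j\in\mathcal H(M_j)$ for each $j$.
3. **Averaging.** Bound the mean training risk $\bar\tau=N^{-1}\sum_j\mathcal R_{\rm train}(h_j)$.

**Theorem 4 (Guarantee for random refitting).** *Fix an instance and $t>0$. With probability at least $1-e^{-t}$, simultaneously for all choices of the $h_j$, all unitary $M$ and all $h\in\mathcal H(M)$,*

$$\mathcal R_{\rm test}(h)\lesssim\mathcal R_{\rm train}(h)+\bar\tau^{1/K}+(t/N)^{1/(K-1)}.$$

*Conversely, for every joint distribution of $N$ unitary transforms there is an instance, with constants independent of $N$, in which the following holds with probability at least $1/2$: each of the $N$ transforms has a model with zero training risk and test risk $\gtrsim N^{-1/(K-1)}$.*

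The proof is in Appendix C.4. For two outputs, $N$ successful refits certify a test risk of order $1/N$.

## 4 Extensions, Conclusion and Limitation

**Extension to agreement between random transforms.** Suppose $h_M\in\mathcal H(M)$ is chosen measurably and $\mathbb E\,\mathcal R_{\rm train}(h_M)\le\tau\le1$ for Haar-random $M$. Appendix B.3 shows that two independent transforms satisfy

$$\mathbb E\|(h_M-h_{M'})_{22}\|^2\lesssim\tau^\theta.$$

Random transforms therefore agree with one another at an exponent independent of $K$. The slower exponent $1/K$ arises because the true transform can lie in a small exceptional set.

**Conclusion.** A wrong transform can pass every check based on real refitting. Complex refitting detects harmful misspecification, and Theorems 2–4 give the optimal rates at which it does so.

**Limitation.** The certificate is one-sided: a large misfit for other transforms does not show that the chosen one is wrong. The results concern population excess risks, so their use requires in-distribution risk bounds and control of the fitted covariances. We do not address the cost of fitting or optimize the dependence of constants on $K$, and we report no experiments. The converse parts of Theorems 1 and 4 use complex-valued instances.

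# Supplementary Materials

Throughout, $\alpha=1+\gamma$, so that $\theta=2\alpha/(2\alpha+1)$. Unmarked integrals over $\mathbb C$ are with respect to area, and $\mathbb D(p,\rho)$ is the disc with centre $p$ and radius $\rho$.

## A The Prediction as a Function of the Frequency

### A.1 Transports

Let $F=f^\top g$ be admissible. Then $F_{ab}=S_aT_b^\top$, where $S_av=f^\top v\in L^2(\mathcal D_{\mathcal X,a})$ and $T_bv=g^\top v\in L^2(\mathcal D_{\mathcal Y,b})$. The covariance condition says that $S_1v\mapsto S_2v$ is well defined with norm at most $\sqrt{\kappa_{\rm cov}}$, and likewise for $T$. Extending these maps by continuity, and by zero on the orthogonal complements, as in Douglas's lemma [13], gives

$$F_{21}=XF_{11},\quad F_{12}=F_{11}Y,\quad F_{22}=XF_{11}Y,\qquad\|X\|_{\rm op},\|Y\|_{\rm op}\le\sqrt{\kappa_{\rm cov}}.\tag{3}$$

We call $X,Y$ *transports* of $F$. Define the linear family

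$$H(w)=\begin{pmatrix}A(w)&B(w)\\C(w)&0\end{pmatrix}.$$

Expand a unit vector $v$ in the rows of $M^\star$. By (3) and Assumption 2, $H(v)$ is a sum of $3K$ operators with singular values $\lesssim j^{-\alpha}$. Hence $\sigma_j(H(v))\lesssim j^{-\alpha}$.

### A.2 A Difference Identity

For any $w$ and any $X,Y$ obeying the norm bounds in (3), set

$$D=XB(w)+C(w)Y-XA(w)Y,\tag{4}$$

$$P=(-X,\ I),\quad Q=\binom{-Y}{I},\quad r=(C(w)-XA(w))\,(I,\ Y),\quad s=\binom IX(B(w)-A(w)Y).$$

Multiplication gives $PH(w)=r-(0,\ D)$ and $H(w)Q=s-\binom0D$. For a second triple $(w',X',Y')$ it follows that

$$PH(w-w')Q'=D'-D+rQ'-Ps'.\tag{5}$$

If $X,Y$ are transports of an admissible $F$, then (3) also gives

$$\|r\|+\|s\|+\|D-F_{22}\|\lesssim\|F-w\cdot h^\star\|_{\rm obs}.\tag{6}$$

### A.3 Choosing a Prediction at Every Frequency

Let $\delta(w)$ be the $\|\cdot\|_{\rm obs}$-distance from $w\cdot h^\star$ to the admissible functions. It is absolutely homogeneous, has Lipschitz constant $\lesssim1$, and satisfies $\Delta(M)=\sum_i\delta(m_i)^2$. In particular $\Delta_{\max}\lesssim1$.

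Fix $0<\varepsilon\lesssim1$ and put $e(w)=\delta(w)+\varepsilon|w|$. Partition $\mathbb{CP}^{K-1}$ into finitely many Borel cells of diameter at most $\varepsilon$. In each cell choose a unit vector $w_0$ and an admissible function within $\delta(w_0)+\varepsilon$ of $w_0\cdot h^\star$. Use its transports for every $w$ whose direction lies in that cell.

This defines Borel functions $D(w),P_w,Q_w,r_w,s_w$, with $D(\lambda w)=\lambda D(w)$ and $\|r_w\|+\|s_w\|\lesssim e(w)$. Identity (5) yields

$$\|D(w)-D(w')\|\lesssim|w-w'|+e(w)+e(w').\tag{7}$$

Applying (5) to two pairs of transports at the same $w$, and then (6), yields

$$\|F_{22}-D(w)\|\lesssim\|F-w\cdot h^\star\|_{\rm obs}+e(w)\quad\text{for every admissible }F.\tag{8}$$

It remains to show that $D$ is nearly linear.

## B Proof of the Excess Risk Bound

### B.1 Approximate Holomorphy on a Line

Fix orthonormal $u,v\in\mathbb C^K$ and put $T=H(v)$. Write $d(z),e(z),P_z,Q_z,r_z,s_z$ for the values of $D,e,P,Q,r,s$ at $u+zv$. Identity (5) becomes

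$$(z-z')P_zTQ_{z'}=d(z')-d(z)+r_zQ_{z'}-P_zs_{z'}.\tag{9}$$

Fix a smooth $\vartheta\ge0$ supported in the unit disc whose translates by $\mathbb Z+i\mathbb Z$ sum to one. Let $c_1=\sup_z\sum_p|\nabla\vartheta(z-p)|$, summed over this lattice. A *$(p,\rho)$-bump* is a smooth function $\varphi$ supported in $\mathbb D(p,\rho)$ with $|\varphi|\le1$ and $|\nabla\varphi|\le2c_1/\rho$. Define

$$\mathcal I(\varphi)=\int d\,\bar\partial\varphi,\qquad\bar e(p,\rho)^2=\rho^{-2}\int_{\mathbb D(p,3\rho)}e^2.$$

The functional $\mathcal I$ vanishes when $d$ is holomorphic.

**Lemma B.1 (Packing).** *There is $c_2\lesssim1$ with the following property. Take $n$ points $p$ at mutual distance at least $5\rho$, each with $\bar e(p,\rho)\le\eta$ and a $(p,\rho)$-bump $\varphi_p$. Then*

$$\min_p\|\mathcal I(\varphi_p)\|\le c_2\,(\rho^2n^{-\alpha}+\rho\eta).$$

*Proof.* **Step 1: A nearly diagonal factorization.** Choose a smooth $\psi_q$ equal to one on $\mathbb D(q,2\rho)$, supported in $\mathbb D(q,3\rho)$, with gradient $\lesssim1/\rho$. Put

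$$\mu_p=\rho^{-2}\mathcal I(\varphi_p),\qquad U_p=\rho^{-1}\int P_z\,\bar\partial\varphi_p,\qquad V_q=\rho^{-1}\int Q_z\,\bar\partial\psi_q.$$

Both $U_p$ and $V_q$ have operator norm $\lesssim1$. The supports of $\bar\partial\varphi_p$ and $\bar\partial\psi_q$ are at least $\rho$ apart, including when $p=q$.

Divide (9) by $z-z'$ and integrate against $\rho^{-2}\bar\partial\varphi_p(z)\bar\partial\psi_q(z')$. By the Cauchy–Pompeiu formula $\int\bar\partial\psi(z')/(z-z')=\pi\psi(z)$, the terms containing $d$ contribute $-\pi\rho^{-2}\mathcal I(\varphi_p\psi_q)$. Therefore

$$U_pTV_q=-\pi\mathbf 1_{p=q}\,\mu_p+E_{pq},\tag{10}$$

where $E_{pq}$ collects the terms containing $r$ and $s$.

**Step 2: Factoring the error.** Convolve $1/z$ with a smooth radial probability density supported in the unit disc. The result equals $1/z$ for $|z|\ge1$. Its Fourier transform is integrable, being $O(1/|\xi|)$ near zero and rapidly decreasing. Rescaling gives a complex measure $\nu$ of total variation $\lesssim1$ such that

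$$1/z=\rho^{-1}\int\exp(i\xi\cdot z)\,\nu(\mathrm d\xi)\qquad(|z|\ge\rho),$$

where $\xi\cdot z$ is the real inner product. Consequently

$$E_{pq}=\rho^{-1}\int\big(r_p(\xi)V_q(\xi)-U_p(\xi)s_q(\xi)\big)\,\nu(\mathrm d\xi).\tag{11}$$

Here $r_p(\xi),U_p(\xi)$ are the integrals of $r_z,P_z$ against $\rho^{-1}\exp(i\xi\cdot z)\bar\partial\varphi_p$. Similarly, $s_q(\xi),V_q(\xi)$ are the integrals of $s_z,Q_z$ against $\rho^{-1}\exp(-i\xi\cdot z)\bar\partial\psi_q$. The operators $U_p(\xi),V_q(\xi)$ have operator norm $\lesssim1$. By Cauchy–Schwarz, $\|r_p(\xi)\|,\|s_q(\xi)\|\lesssim\eta$.

**Step 3: Counting singular values.** Let $a_{pj},b_{pj}$ be left and right singular vectors of $\mu_p$. For $t\in2^{\mathbb Z}$, let $J_t$ be the set of $(p,j)$ with $\sigma_j(\mu_p)\in[t,2t)$, and put $n_t=|J_t|$. Let $E_t$ be the matrix with entries $\langle E_{pq}b_{qk},a_{pj}\rangle$, indexed by $J_t\times J_t$.

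The trace norm of a product is at most the product of the Hilbert–Schmidt norms. Thus (11) gives $\|E_t\|_*\lesssim\rho^{-1}\sqrt{n_t}\,\beta_t$, where

$$\beta_t^2=\int\sum_{(p,j)\in J_t}\big(|r_p(\xi)^*a_{pj}|^2+|s_p(\xi)b_{pj}|^2\big)\,|\nu|(\mathrm d\xi).$$

Bessel's inequality gives $\sum_t\beta_t^2\lesssim n\eta^2$.

The same compression of the left side of (10) has the form $UTV$ with $\|U\|,\|V\|\lesssim\sqrt{n_t}$. Truncate the singular values of $T$ at a small constant multiple of $t$. This writes $UTV$ as a matrix of rank at most $N_t\lesssim t^{-1/\alpha}$ plus one of trace norm at most $tn_t$.

The diagonal term of (10) compresses to a matrix with $n_t$ singular values, each at least $\pi t$. The Eckart–Young–Mirsky theorem therefore gives

$$\pi t(n_t-N_t)\le tn_t+\|E_t\|_*.$$

Call $t$ *sparse* if $n_t<3N_t$. For every other $t$ we get $tn_t\le\|E_t\|_*$, so $t^2n_t\lesssim\beta_t^2/\rho^2$. The squares of all singular values at these other levels sum to $\lesssim n\eta^2/\rho^2$.

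**Step 4: Removing the largest values.** At sparse levels there are $\lesssim t^{-1/\alpha}$ singular values of size at least $t$. The $k$-th largest of them is thus $\lesssim k^{-\alpha}$. Discard the points $p$ that carry the largest $\lfloor n/2\rfloor$ of these values. At least $n/2$ points remain, and over them

$$\sum_p\|\mu_p\|^2\lesssim n^{1-2\alpha}+n\eta^2/\rho^2.$$

Taking the smallest term proves the lemma. □

**Lemma B.2 (Local estimate).** *If $\varphi$ is a $(0,R)$-bump and $\eta=\bar e(0,R)$, then*

$$\|\mathcal I(\varphi)\|\lesssim R\,(\eta+\eta^\theta R^{1-\theta}).$$

*Proof.* For $\eta\ge R$, use Lemma B.1 with $n=1$. Assume $\eta<R$, and note that $\eta>0$.

For $k\ge1$ put $\rho_k=2^{-k}R$. Call a point $p\in\rho_k(\mathbb Z+i\mathbb Z)$ *bad at level $k$* if some $(p,\rho_k)$-bump $\psi$ satisfies

$$\|\mathcal I(\psi)\|>3c_2\rho_k\big(\eta+\bar e(p,\rho_k)\big).$$

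Consider $n$ bad points in one coset of $5\rho_k(\mathbb Z+i\mathbb Z)$, all with $\eta+\bar e(p,\rho_k)\in[\eta',2\eta')$. Lemma B.1 forces $n<(\rho_k/\eta')^{1/\alpha}$. Sum over the 25 cosets and over $\eta'=2^\ell\eta$, $\ell\ge0$. Level $k$ then has $\lesssim(\rho_k/\eta)^{1/\alpha}$ bad points, and none once $\rho_k\le\eta$.

Let $\vartheta_{k,p}(z)=\vartheta((z-p)/\rho_k)$, and define

$$\varphi_0=\varphi,\qquad\varphi_k=\varphi_{k-1}\sum_{p\text{ bad at level }k}\vartheta_{k,p}.$$

Since $2c_1/\rho_{k-1}+c_1/\rho_k=2c_1/\rho_k$, induction gives $|\varphi_k|\le1$ and $|\nabla\varphi_k|\le2c_1/\rho_k$. The same calculation shows that each $\varphi_{k-1}\vartheta_{k,p}$ is a $(p,\rho_k)$-bump. The functions $\varphi_k$ eventually vanish, so

$$\varphi=\sum_{k\ge1}\ \sum_{p\text{ not bad at level }k}\varphi_{k-1}\vartheta_{k,p}.$$

The support of $\varphi_{k-1}$ lies in $\mathbb D(0,R)$. For $k\ge2$ it is also covered by the discs around the bad points of level $k-1$. The number of nonzero terms at level $k$ therefore satisfies

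$$n_k\lesssim\min\{4^k,(\rho_k/\eta)^{1/\alpha}\}.$$

For these terms, the discs $\mathbb D(p,3\rho_k)$ lie in $\mathbb D(0,3R)$ and have bounded overlap. Hence $\sum_p\rho_k^2(\eta+\bar e(p,\rho_k))^2\lesssim R^2\eta^2$. The definition of bad points and Cauchy–Schwarz now give

$$\|\mathcal I(\varphi)\|\lesssim R\eta\sum_k\sqrt{n_k}\lesssim R\eta\,(R/\eta)^{1/(2\alpha+1)}.$$

Finally, $1/(2\alpha+1)=1-\theta$. □

### B.2 From Lines to a Linear Map

For $w$ uniform on the unit sphere of $\mathbb C^K$, define the linear map $L(u)=K\,\mathbb E[\langle u,w\rangle D(w)]$.

Fix a unit vector $u$. We can write $w=\langle w,u\rangle(u+zv)$, with $v$ uniform on the unit sphere of $u^\perp$ and $z$ independent of $v$ and rotation invariant. The variable $|\langle w,u\rangle|^2=(1+|z|^2)^{-1}$ has the $\mathrm{Beta}(1,K-1)$ law. Homogeneity then gives

$$L(u)=\mathbb E_v\int D(u+zv)\,\Gamma(z),\qquad K\,\mathbb E\,e(w)^2=\mathbb E_v\int e(u+zv)^2\,\Gamma(z),\tag{12}$$

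where $\Gamma$ is the probability density

$$\Gamma(z)=\frac{K(K-1)|z|^{2K-4}}{\pi(1+|z|^2)^{K+1}}.$$

Put $e_R(u)^2=R^{-2}\,\mathbb E_v\int_{|z|\le3R}e(u+zv)^2$.

**Lemma B.3 (Approximate mean value property).** *For every unit $u$ and $0<R_0\lesssim1$,*

$$\|D(u)-L(u)\|\lesssim e(u)+R_0+\sum_{R=2^jR_0,\ j\ge1}\frac{e_R(u)+e_R(u)^\theta R^{1-\theta}}{(1+R)^4}.$$

*Proof.* The function $\Phi(z)=(\pi z)^{-1}\int_{|\zeta|>|z|}\Gamma(\zeta)$ satisfies $\bar\partial\Phi=-\Gamma$ away from zero. For $R/4\le|z|\le R$ it obeys $|\Phi|+R|\nabla\Phi|\lesssim R^{-1}(1+R)^{-4}$.

Take a smooth $\chi$ supported in the unit disc and equal to one on $\mathbb D(0,1/2)$, and let $\chi_R=\chi(\cdot/R)$. Then

$$(1-\chi_{R_0})\Phi=\sum_R(\chi_R-\chi_{R/2})\Phi.$$

Each summand is a $(0,R)$-bump multiplied by $O(R^{-1}(1+R)^{-4})$. Applying $\bar\partial$ to the left side gives $\Gamma_0-\Gamma$, where $\Gamma_0=\chi_{R_0}\Gamma-\Phi\,\bar\partial\chi_{R_0}$.

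The function $\Gamma_0$ is supported in $\mathbb D(0,R_0)$, and satisfies $\int\Gamma_0=1$ and $\int|\Gamma_0|\lesssim1$. By (7), $\|\int d\,\Gamma_0-d(0)\|\lesssim R_0+e(u)$.

Since $d$ grows at most linearly, $\int d\,(\Gamma_0-\Gamma)$ can be integrated term by term and bounded using Lemma B.2. Average over $v$, and apply (12) and Jensen's inequality. □

### B.3 Proof of Theorem 2

We bound $\omega:=\sup_{|u|=1}\big(e(u)+\|D(u)-L(u)\|\big)$ in two ways.

**Step 1: Uniform misfit.** Take $\varepsilon>\Delta_{\max}^{1/2}$ and $R_0=\varepsilon$. Then $e(w)\le2\varepsilon|w|$, so $e_R(u)\lesssim\varepsilon(1+R)$. Lemma B.3 gives $\omega\lesssim\varepsilon^\theta$.

**Step 2: Average misfit.** Take instead $\varepsilon>\Delta_{\rm avg}^{1/2}$ and $R_0=\varepsilon^{1/K}$, so that $\mathbb E\,e(w)^2\lesssim\varepsilon^2$. If $e(u)=t$, Lipschitz continuity gives $e\ge t/2$ on a projective ball of measure $\gtrsim t^{2K-2}$. Hence

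$$e(u)\lesssim\varepsilon^{1/K}=R_0\quad\text{for all unit }u.\tag{13}$$

Split the integral defining $e_R(u)$ at $|z|=R_0$. Use (13) inside and (12) outside to obtain

$$R^2e_R(u)^2\lesssim R_0^4+\varepsilon^2R_0^{4-2K}(1+R)^6\lesssim R_0^4(1+R)^6.$$

In Lemma B.3, the terms with $R\le1$ are $\lesssim R_0^2/R+R_0^{2\theta}R^{1-2\theta}$. They sum to $O(R_0)$ because $\theta>1/2$. The terms with $R>1$ are $\lesssim R_0R^{-2}$. Thus $\omega\lesssim\varepsilon^{1/K}$.

**Step 3: Identifying the linear map.** Apply (8) to $F=m_i^\star\cdot h^\star$. This gives $\|D^\star(m_i^\star)-L(m_i^\star)\|\lesssim\omega$. Both maps are linear, so the same bound holds at every unit vector.

For $h\in\mathcal H(M)$, apply (8) to $F=m_i\cdot h$ to get

$$\|(m_i\cdot h)_{22}-D^\star(m_i)\|\lesssim\|m_i\cdot(h-h^\star)\|_{\rm obs}+\omega.$$

Square, sum over $i$, and use (1). Letting $\varepsilon$ decrease to its lower limit in Step 1 or Step 2 proves the theorem. □

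*Proof of the extension in Section 4.* Take $\varepsilon>\sqrt\tau$ and $R_0=\varepsilon$. For uniform $u$, unitary invariance gives $\mathbb E\,e_R(u)^2\lesssim\varepsilon^2(1+R)^2$. Minkowski's and Jensen's inequalities in Lemma B.3 then give $\mathbb E\|D(u)-L(u)\|^2\lesssim\varepsilon^{2\theta}$. By (8), $\mathbb E\sum_i\|(m_i\cdot h_M)_{22}-L(m_i)\|^2\lesssim\varepsilon^{2\theta}$. Compare both models with the same linear map $L$, and let $\varepsilon\downarrow\sqrt\tau$. □

## C Lower Bounds and Remaining Proofs

We specify instances by block matrices. Each marginal is uniform on sign vectors of the appropriate length, and the two marginals of a feature live on disjoint sets. A block $F_{ab}$ represents the function $x^\top F_{ab}y$. Training uses the uniform mixture of the three observed blocks, testing uses $\mathcal D_{2\otimes2}$, and labels are noiseless.

If $A$ is trace class and $X,Y$ are contractions, the blocks $(A,AY,XA,XAY)$ define an admissible function with $\kappa_{\rm cov}=1$. Indeed, given the SVD $A=U\Sigma V^*$, take $f=\Sigma^{1/2}U^\top x$ and $g=\Sigma^{1/2}V^*y$ on the first marginals. On the second marginals, replace $x$ by $X^\top x$ and $y$ by $Yy$. These embeddings are balanced, and they are uniformly bounded in all examples below, as [1] requires.

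### C.1 Proof of Proposition 1

Let $R_\phi$ be the rotation of the plane by $\phi$, and set

$$A(w)=w_1I+w_2R_{\pi/2},\qquad B(w)=C(w)=A(w)^\top.$$

For real $w$ we have $A(w)=aR_\phi$ with $a\ge0$. The transports $X=Y=R_{-2\phi}$ fit exactly and predict $aR_{-3\phi}$.

At $\phi=0,\pi/2$ this prediction equals $A(w)$, so $D^\star=A$ defines a ground truth in $\mathcal H(I)$. At $\phi=\pm\pi/4$ it equals $-A(w)$, so the fit for $M_{\rm c}$ predicts $-D^\star$. □

### C.2 Proof of Theorem 3, Part 1

**Step 1: The observed blocks.** Let $\Omega$ be the open disc $\mathbb D(3,1)$, and let $\mathcal U$ be the closure of $C_c^\infty(\Omega)$ in the Sobolev space $H^\alpha(\mathbb R^2)$. The inclusion $\mathcal U\to L^2$ has singular values $\lesssim j^{-\alpha/2}$, by the standard estimate for bounded planar domains. So $\mathcal U$ has an orthonormal basis $(u_j)$ that is orthogonal in $L^2$, with $\lambda_j=\int|u_j|^2\lesssim j^{-\alpha}$. By symmetry, each $u_j$ can be chosen real and even, or imaginary and odd, under $\zeta\mapsto\bar\zeta$.

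Fix a real $\chi\in C_c^\infty(\Omega)$, radial about $3$, with $\int\chi^2=1$. Let $0<\rho<1$ and $\beta=c\rho^\alpha$, with $c$ a small constant. Define

$$A(w)_{jk}=\int(w_1-w_2\zeta)\,u_ju_k,\qquad B(w)_j=\beta w_2\int\chi u_j,\qquad C(w)=B(w)^\top.$$

These matrices are real for real $w$.

Multiplication by $w_1-w_2\zeta$ is a bounded operator $Z_w$ on $\mathcal U$, and $A(w)=\operatorname{diag}(\pm\lambda_j)Z_w$. Thus $\sigma_j(A(w))\lesssim j^{-\alpha}$ for unit $w$. Since $A(w)$ is symmetric and the square root is operator monotone, both $(AA^*)^{1/2}$ and $(A^*A)^{1/2}$ are dominated by a constant times $\operatorname{diag}(\lambda_j)$. The embeddings are therefore bounded on sign vectors.

**Step 2: Exact fits.** Identify the column $Y$ with an element of $\mathcal U$, and always take $X=Y^\top$. If $w_2=0$, then $Y=0$ fits exactly. Otherwise put $z=w_1/w_2$.

For $z\notin\Omega$, the function $Y(\zeta)=\beta\chi(\zeta)/(z-\zeta)$ has norm at most one and fits exactly. By the mean value property, it predicts

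$$\beta^2w_2\int\frac{\chi(\zeta)^2}{z-\zeta}=\frac{\beta^2w_2}{z-3}.$$

The rows of $I$ thus define a ground truth with $D^\star(w)=-\beta^2w_2/3$. The rows of $M_{\rm c}$ also fit exactly, but the prediction at $z=1$ is $-\beta^2w_2/2$. This model satisfies Assumption 2 and has test risk $\gtrsim\rho^{4\alpha}$.

**Step 3: Approximate fits.** Fix an integer $m\ge\alpha$. Apply the Laplacian $m$ times to $\exp(-|\zeta|^2)$, and normalize the result $\psi$ so that $\psi(0)=1$. For unit $w$ with $z\in\Omega$, take

$$Y(\zeta)=\beta\chi(\zeta)\,\frac{1-\psi((z-\zeta)/\rho)}{z-\zeta}.$$

Since $\psi$ is an entire function of $|\zeta|^2$, this function is smooth. Its derivatives of order $j$ are $O(\beta(\rho+|z-\zeta|)^{-1-j})$. Hence $\|Y\|_{H^j}\lesssim\beta\rho^{-j}$ for $1\le j\le m$. Interpolation gives $\|Y\|_{H^\alpha}\le1$ when $c$ is small.

The residual $B(w)-A(w)Y$ is the functional $u\mapsto\beta w_2\int\psi((z-\zeta)/\rho)\chi u$. Because $\hat\psi$ vanishes to order $2m$ at zero, its norm is

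$$\lesssim\beta\,\|\psi(\cdot/\rho)\|_{H^{-\alpha}}\lesssim\beta\rho^{1+\alpha}.$$

The residual of $C(w)$ is its transpose. Thus $\Delta_{\max}\lesssim\rho^{4\alpha+2}$. Setting $\tau=\rho^{4\alpha+2}$ gives $\rho^{4\alpha}=\tau^\theta$. □

### C.3 Proof of Theorem 3, Part 2

Write $w=(w_1,w')$ and $\mathcal C_s=\{w:|w'|\ge2s|w_1|\}$. For $0<s\le1$, the complement of this cone is a projective ball about $\mathbf e_1$ of measure $\asymp s^{2K-2}$.

**Lemma C.1 (A hidden frequency).** *For $0<s\le1$ there is a real instance with $M^\star=I$, and with dimensions and constants independent of $s$, such that:*

1. *each $w\in\mathcal C_s$ has an admissible exact fit $F$ with $\|F_{22}-D^\star(w)\|\gtrsim s|w_1|$;*
2. *$\delta(w)\lesssim s$ for every unit $w\notin\mathcal C_s$.*

*Proof.* It suffices to prove the first claim for $s=1$ and then multiply the first output by $s$. This replaces $w$ by $(sw_1,w')$. For unit $w\notin\mathcal C_s$ that vector has length $O(s)$, so the zero function gives the second claim.

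**The case $K=2$.** Take the scalars $A(w)=w_1+w_2$ and $B(w)=C(w)=D^\star(w)=w_1$. Both coordinate components are admissible. On $\mathcal C_1$, the transports $X=Y=w_1/(w_1+w_2)$ are contractions and fit exactly. Their prediction error is $|w_1w_2/(w_1+w_2)|\ge2|w_1|/3$.

**The case $K\ge3$.** Consider the linear family

$$G(w):(\mathbb C^K)^{K-1}\to(\Lambda^2\mathbb C^K)^{K-1},\qquad(y_k)_{k=2}^K\mapsto(w\wedge y_k)_{k=2}^K,$$

and the unit vectors

$$a=(\mathbf e_k)_{k=2}^K/\sqrt{K-1},\qquad b=(\mathbf e_1\wedge\mathbf e_k)_{k=2}^K/\sqrt{K-1}.$$

Splitting the domain as $a^\perp\oplus\mathbb Ca$ and the target as $b^\perp\oplus\mathbb Cb$ defines blocks with real coefficients:

$$G(w)=\begin{pmatrix}A(w)&B(w)\\C(w)&w_1\end{pmatrix}.$$

Since $G(\mathbf e_1)a=b$ and $G(\mathbf e_1)^*b=a$, we have $B(\mathbf e_1)=0$ and $C(\mathbf e_1)=0$.

Suppose $w'\ne0$. The kernel of $G(w)$ contains $(\bar w_kw)_k$, whose $a$-component is nonzero. It therefore contains a vector $\binom{-Y}{1}$, which gives $B=AY$ and $CY=w_1$.

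Moreover, $b$ is outside the range of $G(w)$. Otherwise $w\wedge\mathbf e_1\wedge\mathbf e_k=0$ for all $k\ge2$, which forces $w'=0$ when $K\ge3$. So there is a left null vector $(-X,\ 1)$, which gives $C=XA$ and $XAY=w_1$.

The rank of $G(w)$ is constant for $w\ne0$. The choices of $X,Y$ of least norm are consequently continuous where $w'\neq0$. By compactness they are bounded by some $1/c$ on the unit vectors of $\mathcal C_1$.

Multiply $B$ and $C$ by $c$. The contractions $cX,cY$ then fit exactly on $\mathcal C_1$ and predict $c^2w_1$. Every coordinate vector has an exact fit predicting zero, so $D^\star=0$ defines a ground truth in $\mathcal H(I)$. □

Since $\sum_i|M_{i1}|^2=1$, Lemma C.1 has the following consequence:

$$\text{if all rows of }M\text{ lie in }\mathcal C_s,\text{ some }h\in\mathcal H(M)\text{ has }\mathcal R_{\rm train}(h)=0\text{ and }\mathcal R_{\rm test}(h)\gtrsim s^2.\tag{14}$$

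For $s\le1/2$, any real orthogonal matrix with constant first column qualifies. The resulting model satisfies Assumption 2 because its blocks have bounded dimension and norm. The lemma also gives $\Delta_{\rm avg}\lesssim s^2\cdot s^{2K-2}$. Setting $\tau=s^{2K}$ completes the proof of Theorem 3. □

### C.4 Proofs of Theorems 1 and 4

*Proof of Theorem 1.* If the rows are dense and $\Delta=0$ on $\mathfrak M$, the continuous function $\delta$ vanishes everywhere. Then $\Delta_{\max}=0$, and Theorem 2 applies.

If the rows are not dense, some projective ball contains none of them. Take the instance of Lemma C.1 with $s$ small, and rotate its outputs by a unitary matrix so that its exceptional ball lies inside that ball. The rotated instance satisfies Assumption 2 with a rotated $M^\star$. By (14), every $M\in\mathfrak M$ has a model with zero training risk and positive test risk. □

*Proof of Theorem 4.* Letting $\varepsilon\downarrow\Delta_{\rm avg}^{1/2}$ in (13) gives $\Delta_{\max}\lesssim\Delta_{\rm avg}^{1/K}$. If $\Delta_{\rm avg}\le8t\Delta_{\max}/N$, this implies $\Delta_{\rm avg}^{1/K}\lesssim(t/N)^{1/(K-1)}$.

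Otherwise, apply the Chernoff bound to the variables $\Delta(M_j)\in[0,\Delta_{\max}]$. With probability at least $1-e^{-t}$,

$$\Delta_{\rm avg}\le\frac2N\sum_j\Delta(M_j)\lesssim\bar\tau.$$

In either case Theorem 2 gives the upper bound.

For the converse, rotate the instance of Lemma C.1 by a Haar-random unitary matrix independent of the $N$ transforms. Each of their $NK$ rows falls in the exceptional ball with probability $\lesssim s^{2K-2}$. Choose $s^{2K-2}=c/N$ with $c$ small, so that no row does with probability at least $1/2$. By Fubini's theorem, this remains true for some fixed rotation. Statement (14) then gives test risk $\gtrsim s^2\asymp N^{-1/(K-1)}$ for an exact fit under each transform. □
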